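# K noisy leaky integrators can exploit ⌊K/2⌋ spike times per afferent of a jittered Poisson pattern, and no more

Claude

*Autonomous unpublished manuscript*

## Abstract

A coincidence detector neuron can recognize a repeating spike pattern from a short fragment of it. Can another circuit do much better? We answer this question for Masquelier's frozen Poisson model (rate $f$, jitter $\pm T$ with $2fT\le1$, duration $L$), with known onset and in the limit of many afferents. The afferents converge onto $K$ leaky integrators, whose potentials are observed in noise much larger than one synaptic event. All later processing is arbitrary. We prove that the best false-alarm exponent per afferent is
$$\mathbb E\min(\Pi,\lfloor K/2\rfloor)\,\log\frac1{2fT},\qquad \Pi\sim\mathrm{Poisson}(fL),$$
up to an additive error bounded in terms of $K$ alone. A linear filter followed by a threshold is optimal. The factor $\lfloor K/2\rfloor$ comes from the upper bound theorem for convex polytopes. As $T\to0$, about $2fL$ slow integrators with graded time constants, each read once, capture nearly all of the ideal observer's exponent for a long pattern. Coincidence detectors that share a time constant and are each read once must number at least of order $fL(2fT)^{-\alpha}$ to capture a fraction $\alpha$. This gap disappears if a fixed fraction of the spikes, at most one half, is redrawn at each presentation. For long patterns, $K$ coincidence detectors are then optimal up to a factor that depends only on that fraction.

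**Keywords:** coincidence detection, leaky integrator, spatiotemporal spike pattern, heterogeneous time constants, error exponent, neighborly polytope

## 1 Introduction

Sensory stimuli evoke multi-neuron spike sequences that recur from trial to trial [Luczak et al., 2015]. Whether the cells that receive them work as coincidence detectors or as integrators is an old debate [König et al., 1996]. Masquelier [2016] asked whether reading such a sequence takes several stages of integration, and whether temporal features other than coincidences matter. He studied the simplest candidate: one leaky integrate-and-fire (LIF) neuron with binary weights, exposed to a jittered Poisson pattern. Its signal-to-noise ratio (SNR) is usually highest for a short time constant, and in simulations spike-timing-dependent plasticity (STDP) finds the corresponding weights. Later work treated several patterns [Masquelier and Kheradpisheh, 2018] and predicted which window STDP selects [Danesh and Valizadeh, 2026]. These studies concern one architecture, so they leave the two questions open.

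Here we optimize over all circuits that receive the afferents through $K$ noisy linear units. The criterion is the exponential rate at which false alarms vanish as the number of afferents grows. For a frozen pattern with $2fT\le1$, we determine this rate up to a constant that depends only on $K$ (Theorem 1). Beyond one linear filter and a threshold, more stages bring nothing. Other temporal features do matter: each *pair* of units can verify one spike time of *every* afferent, at the full precision of the jitter. We then compare banks of simple threshold units with this optimum (Theorems 2–4).

Some ingredients are familiar. Banks of leaky integrators have been proposed as a memory for time [Shankar and Howard, 2012], and diverse time constants help trained spiking networks [Perez-Nieves et al., 2021]. A count of two measurements per spike appears in the recovery of sparse signals [Vetterli et al., 2002], where it is tied to neighborly polytopes [Gale, 1963; Donoho and Tanner, 2005]. In our setting no spike train is reconstructed, since all afferents are summed into the same $K$ signals.

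Our main estimate bounds a maximized Poisson log-likelihood ratio over all designs. The closest result we know is that of Chardon et al. [2026], who determine the analogous worst case for logistic regression up to multiplicative constants, and also find exceptional behavior in low dimension. Here we need the exact leading coefficient, with an error independent of the duration.

## 2 Formal statement of the problem

There are $N$ afferents, with rate $f$ and maximal jitter $T$. The pattern lasts $L$. We write
$$p=2fT,\qquad \Lambda=\log(1/p),\qquad m=\lfloor K/2\rfloor,$$
and assume $p\le1$ throughout. $\Pi$ denotes a Poisson variable with mean $fL$.

Afferent $i$ has a *template* $\xi_i$. The templates are independent Poisson processes of rate $(1-\varepsilon)f$ on the line, drawn once. At each presentation, every template spike is shifted by an independent uniform lag in $[-T,T]$, and fresh Poisson spikes are added at rate $\varepsilon f$. The spikes that fall in $[0,L]$ form the train $X_i$. The frozen pattern of Masquelier [2016] is the case $\varepsilon=0$. Given the templates, we call this law $P_1$. The mean density of $X_i$ under $P_1$ is
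$$r_i(s)=\frac{\xi_i([s-T,s+T])}{2T}+\varepsilon f .$$
Under the noise law $P_0$, the $X_i$ are independent Poisson processes of rate $f$ on $[0,L]$. The symbol $\mathbb E$ includes the average over templates. Integrals are over $[0,L]$ unless otherwise indicated.

A *circuit with $K$ units* first forms the potentials
$$V_k(t)=\sum_{i=1}^N w_{ik}\sum_{s\in X_i,\ s\le t}e^{-(t-s)/\tau_k},\qquad t\ge0 .$$
It observes $dY_k=V_k\,dt+\sigma\,dB_k$, with independent Brownian motions $B_k$, and accepts or rejects by an arbitrary function of these $K$ trajectories. This function may involve any number of layers, delays and recurrent connections. The real weights, the time constants and the decision rule may all depend on $N$ and on all the templates. We only require that
$$\max_{i,k}|w_{ik}|\sqrt{\tau_k}/\sigma\to0\qquad(N\to\infty).\tag{1}$$

Some such condition is necessary. Without noise, one unit with distinct weights would reveal the origin of each spike through the size of its jump. Condition (1) is mild: with bounded weights and fixed time constants it allows $\sigma=N^{1/4}$, whereas background fluctuations are typically of order $N^{1/2}$.

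A sequence of circuits *achieves the exponent* $E$ if, for almost all templates,
$$P_1(\text{accept})\to1,\qquad P_0(\text{accept})\le e^{-NE+o(N)} .$$
Here $K,f,T,L,\varepsilon$ stay fixed. We call $\mathcal E_K$ the supremum of achievable exponents. We call $\mathcal E_{\rm ideal}$ the same supremum for an observer who sees all the $X_i$.

## 3 The optimum over all circuits

### 3.1 A linear readout is enough

For a bounded function $\varphi$ and a density $r\ge0$, put
$$\Psi_f(\varphi,r)=\int\big[\varphi r-f(e^\varphi-1)\big],\qquad J_f(r)=\int\Big[r\log\frac rf-r+f\Big].$$
Pointwise maximization gives $\Psi_f\le J_f$. We drop the index $f$ when it is clear. Markov's inequality and the Poisson exponential formula give, for $S=\sum_i\sum_{s\in X_i}\varphi_i(s)$,
$$P_0(S\ge E_1S-t)\le\exp\Big(t-\sum_i\Psi(\varphi_i,r_i)\Big).\tag{2}$$

After division by $\sigma$, the observation has the form
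$$Y=A+W,\qquad A=\sum_i\sum_{s\in X_i}a_i(s).$$
Here $W$ is standard white noise on the Hilbert space $\mathcal H=L^2(\mathbb R_+)^K$, and $a_i(s)\in\mathcal H$ is the response to one spike. By (1), $\eta=\sup_{i,s}\|a_i(s)\|\to0$. Define
$$D_N=\max_{h\in\mathcal H}\Big\{\sum_i\Psi(\langle h,a_i\rangle,r_i)-\tfrac12\|h\|^2\Big\}.$$
The maximum exists because the functional is continuous, concave, and tends to $-\infty$ with $\|h\|$.

**Proposition 1.** *For almost all templates, the following holds whenever $\eta\to0$. Every decision based on $Y$ with hit probability at least $1/2$ has false-alarm probability at least $e^{-D_N-o(N)}$. Some threshold on a linear functional of $Y$ has hit probability tending to $1$ and false-alarm probability at most $e^{-D_N+o(N)}$.*

*Proof.* We use the classical exponential change of measure. Let $h$ be the maximizer, and put $\varphi_i=\langle h,a_i\rangle$, $q_i=fe^{\varphi_i}$ and $S=\langle h,Y\rangle$. Then $D_N=E_1S-\log E_0e^S$.

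By the law of large numbers, the sums over $i$ of $\int r_i$, $J_f(r_i)$ and $J_{f/2}(r_i)$ are $O(N)$. Since $D_N\ge0$, we get $\|h\|^2=O(N)$ and $\sum_i\Psi(\varphi_i,r_i)\ge0$. Summing the identity
$$\Psi_f(\varphi_i,r_i)+\tfrac12\int q_i=\Psi_{f/2}(\varphi_i,r_i)+\tfrac12fL$$
then gives $\sum_i\int q_i=O(N)$.

Under $P_1$ the spikes contribute independently, so $E_1\|A-E_1A\|^2\le\eta^2\sum_i\int r_i=o(N)$. Hence $\mathrm{Var}_1S=o(N^2)$. We can thus choose $t=o(N)$ with $P_1(|S-E_1S|\le t)\to1$. By Markov's inequality, the test $S\ge E_1S-t$ has false-alarm probability at most $e^{t-D_N}$.

For the converse, let $d\mathbb Q/dP_0=e^S/E_0e^S$. Under $\mathbb Q$, the trains are Poisson with densities $q_i$, and $W$ is shifted by $h$. Optimality of $h$ reads
$$\sum_i\int a_iq_i+h=\sum_i\int a_ir_i .$$
So $Y$ has the same mean under $\mathbb Q$ and $P_1$. Let $A$ and $A'$ be independent, with the laws of $A$ under $P_1$ and $\mathbb Q$ respectively. Convexity of relative entropy and the formula for Gaussian shifts give
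$$\mathrm{KL}(P_1^Y\|\mathbb Q^Y)\le\tfrac12E\|A-A'-h\|^2\le\frac{\eta^2}2\sum_i\int(r_i+q_i)=o(N).$$

Let $\mathcal A$ be the event that the circuit accepts and $S\le E_1S+t$. Eventually $P_1(\mathcal A)\ge1/4$. Since $\mathrm{KL}\ge P_1(\mathcal A)\log(1/\mathbb Q(\mathcal A))-\log2$, we have $\mathbb Q(\mathcal A)\ge e^{-o(N)}$. Finally, $P_0(\mathcal A)\ge\mathbb Q(\mathcal A)e^{-D_N-t}$. ∎

### 3.2 Reducing the problem to one afferent

A *kernel* is a bounded measurable map $\kappa:[0,L]\to\mathbb R^K$. Put
$$F_\kappa(r)=\sup_{w\in\mathbb R^K}\Psi(w\cdot\kappa,r).$$
The functions $\langle h,a_i\rangle$ equal $w_i\cdot\kappa$ for a kernel common to all afferents. Therefore
$$D_N\le\sup_\kappa\sum_iF_\kappa(r_i).\tag{3}$$
The kernel may be tailored to the pattern, so we need a law of large numbers that is uniform in $\kappa$.

Call a random function $r$ *admissible at rate $f$* if two conditions hold:

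- $r-\varepsilon f$ is the mean density of a Poisson process of rate $(1-\varepsilon)f$, conditionally on some $\sigma$-field $\mathcal G$.
- $\mathbb E\,r(s)^2\le f/T$ for all $s$.

The $r_i$ are admissible, since $\mathbb E\,r_i(s)^2\le f^2(1+1/p)\le 2f^2/p=f/T$. For any admissible $r$, there is a Poisson process $X$ of rate $f$ with
$$\int\varphi r=\mathbb E\Big[\sum_{s\in X}\varphi(s)\,\Big|\,\mathcal G\Big].\tag{4}$$

**Lemma 1.**

*(a) For any kernel $\kappa$ and any bounded function $w$ of the template, $\mathcal E_K\ge\mathbb E\,\Psi(w(\xi_1)\cdot\kappa,r_1)$. Any fixed time constants can be used.*

*(b) Let $\mathcal K$ be a set of kernels and $B$ a continuous function. Suppose that, at every rate $f'\le f$, we have $\mathbb EF_\kappa(r)\le B(f')$ for all admissible $r$ and all $\kappa\in\mathcal K$. Then almost surely*
$$\limsup_N\ \sup_{\kappa\in\mathcal K}\frac1N\sum_iF_\kappa(r_i)\le B(f).$$

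*Proof.* (a) By dominated convergence, we may take $\kappa$ smooth with compact support in $(0,L)$. Use the weights $w(\xi_i)$, noise $\sigma=N^{1/4}$, and filters $h_k=\kappa_k/\tau_k-\kappa_k'$. These satisfy $\int_s^\infty h_k(t)e^{-(t-s)/\tau_k}dt=\kappa_k(s)$. Thus $\sum_k\int h_k\,dY_k$ is the statistic in (2) with $\varphi_i=w(\xi_i)\cdot\kappa$, plus an independent Gaussian of variance $o(N)$. This Gaussian multiplies the bound (2) by $e^{o(N)}$. Take $t=N^{2/3}$, and conclude by Chebyshev's inequality and the law of large numbers.

(b) Cut the line into bins of length $2T/M$, with $M\ge2$ an integer, and put $f'=f(1-1/M)$. The *reduced window* of a template spike is the intersection of the intervals $[t-T,t+T]$ over all $t$ in its bin. Keep only the jittered spikes that land in their reduced window, and keep each fresh spike with probability $1-1/M$.

Averaged over templates, the kept spikes are Poisson with rate $f'$. Their mean density $r_i^-$ given the template is admissible at rate $f'$. It depends only on finitely many bin counts, so it takes countably many values.

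The remainder $r_i-r_i^-\ge0$ has mean $f/M$ and variance at most $f/(2TM)$. We use the following form of Jensen's inequality, for $Z\ge0$:
$$\mathbb E\Big[Z\log\frac Z{\mathbb EZ}\Big]\le\mathbb EZ\,\log\frac{\mathbb EZ^2}{(\mathbb EZ)^2}.\tag{5}$$
It gives $\mathbb EJ_{f/M}(r_i-r_i^-)\le(fL/M)\log(1+M/p)$, which tends to $0$ as $M\to\infty$. Moreover,
$$\Psi_f(\varphi,r_i)\le\Psi_{f'}(\varphi,r_i^-)+J_{f/M}(r_i-r_i^-).$$

Let $\pi$ be the law of $r_1^-$, and $\pi_N$ the empirical law of the $r_i^-$. The law of large numbers and Scheffé's lemma give $\sum_z|\pi_N(z)-\pi(z)|J_{f'}(z)\to0$ almost surely. At rate $f'$ we have $0\le F_\kappa\le J_{f'}$, so the averages of $F_\kappa(r_i^-)$ converge uniformly in $\kappa$. Now let $M\to\infty$. ∎

### 3.3 Counting the spikes in a small half-space

In this subsection and the next, $C$ denotes constants that depend only on $K$. Fix a kernel $\kappa$. Let $X$ be Poisson with mean measure $\mu=f\,ds$. A *cap* is a set $H=\{s:w\cdot\kappa(s)>a\}$. Suprema can be taken over rational $w$ and $a$, which ensures measurability: $\Psi$ is continuous in $w$, and real levels $a$ follow by monotone limits.

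We use one result from geometry, which rests on the upper bound theorem of McMullen [1970].

> **Theorem** [Clarkson and Shor, 1989]. For fixed $K$ and $j$, any $n$ points of $\mathbb R^K$ have $O(n^{\lfloor K/2\rfloor})$ subsets of size $j$ that can be cut off by an open half-space.

Degenerate or repeated points are allowed, since a small perturbation preserves all such subsets.

For $U\subset[0,L]$, let $\Pi_U(\delta)$ be the largest value of $X(H\cap U)$ over caps with $\mu(H\cap U)\le\delta$. The next lemma says that a small cap rarely holds more than $m$ spikes, even if it is chosen after seeing them.

**Lemma 2.** *For $0<\delta\le1$, $\ \mathbb E(\Pi_U(\delta)-m)_+\le C(1+\mu(U))^m\,\delta$.*

*Proof.* Call an $(m+1)$-tuple in $U$ *exposed* if it lies in a cap with $\mu(H\cap U)\le\delta$. Let $v$ be the $\mu^{\otimes(m+1)}$-measure of the exposed tuples. The process $X$ contains at least $(\Pi_U(\delta)-m)_+$ exposed tuples of distinct points, and $v$ of them on average. It is therefore enough to bound $v$.

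Let $X'$ be Poisson on $U$ with mean measure $\mu/\delta$. For a fixed exposed tuple, $X'$ misses the corresponding cap with probability at least $e^{-1}$. By the multivariate Mecke formula [Last and Penrose, 2017, Chapter 4], the mean number of ordered $(m+1)$-tuples of $X'$ that a cap separates from the rest of $X'$ is at least $e^{-1}v\,\delta^{-m-1}$.

By the theorem above, applied to the points $\kappa(s)$ for $s\in X'$, this mean is at most
$$C\,\mathbb E(1+|X'|)^m\le C(1+\mu(U)/\delta)^m.$$
Hence $v\le C\delta(\delta+\mu(U))^m$. ∎

### 3.4 Deriving the upper bound

Taking $U=[0,L]$ in Lemma 2 would give an error that grows with $L$. To avoid this, we show that all weight vectors of a given cost take their large values in one common set of controlled size.

**Proposition 2.** *For every kernel and every admissible $r$,*
$$\mathbb EF_\kappa(r)\le\Lambda\,\mathbb E\min(\Pi,m)+C_K .$$

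*Proof.* Put $\nu=r\,ds$, take $X$ as in (4), and let $\Pi=|X|$. By monotone convergence, we may restrict $w$ to a closed ball around $0$. No constant will depend on its radius.

*Step 1: the cost of a weight vector.* For $\varphi=w\cdot\kappa$, let
$$\varphi^\flat=\max(\varphi,-2),\qquad\rho(w)=\int\min(\varphi^2,4)\,d\mu,\qquad Z(w)=\int_{\varphi>2}e^\varphi d\mu .$$
For all real $x$,
$$e^x-1-\max(x,-2)\ge\tfrac14\min(x^2,4)+\tfrac14e^x\mathbf 1_{x>2}.$$
This is immediate for $x\le-2$. On $[-2,2]$ it holds because $(e^x-1-x)/x^2$ increases. For $x>2$ it reads $\frac34e^x\ge x+2$. Consequently
$$\Psi(\varphi,r)\le\int\varphi^\flat\,d(\nu-\mu)-\tfrac14\rho(w)-\tfrac14Z(w).\tag{6}$$

*Step 2: localization.* Fix $R\in\{1,2,4,\dots\}$. The set $B_R=\{w:\rho(w)\le R\}$ is a compact neighborhood of $0$. As in Auerbach's lemma, choose $w_1,\dots,w_K\in B_R$ with the largest absolute determinant. By Cramer's rule, each $w\in B_R$ is a combination of them with coefficients in $[-1,1]$.

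Let $\varphi_k=w_k\cdot\kappa$ and $U=\{\sum_k|\varphi_k|>2\}$. Then
$$\mu(U)\le\sum_k\mu(|\varphi_k|>2/K)\le K^3R/4,$$
and $|w\cdot\kappa|\le2$ outside $U$ for every $w\in B_R$. Define
$$\Gamma=\sum_k\Big|\int_{U^c}\varphi_k\,d(\nu-\mu)\Big|,\qquad\Delta=\sup_{\text{caps }H}|(\nu-\mu)(H\cap U)| .$$

By (4) and Jensen's inequality, we may replace $\nu$ by $X$ when bounding their moments. The fourth moment of $\int_{U^c}\varphi_k\,d(X-\mu)$ is
$$3\Big(\int_{U^c}\varphi_k^2d\mu\Big)^2+\int_{U^c}\varphi_k^4d\mu\le3R^2+4R.$$
For $\Delta$, we may also replace $\mu$ by an independent copy $X'$ of $X$. Given the $n$ points of $X+X'$ in $U$, the measure $X-X'$ puts independent fair signs on them. Caps cut out at most $(n+1)^{K+1}$ subsets of these points, and $n$ is Poisson with mean at most $CR$. Hoeffding's inequality and a union bound control the maximum over these subsets. We obtain
$$\|\Gamma\|_4\le C\sqrt R,\qquad\|\Delta\|_8\le C\sqrt{R\log(2R)} .\tag{7}$$

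Let $w\in B_R$ and $H_a=\{\varphi>a\}$. On $U$, write $\varphi^\flat=-2+\int_{-2}^\infty\mathbf 1_{H_a}da$. Since $H_a\subset U$ for $a\ge2$,
$$\int\varphi^\flat d(\nu-\mu)\le\Gamma+6\Delta+\int_2^\infty(\nu-\mu)(H_a)\,da .\tag{8}$$

*Step 3: the high levels.* The last integral vanishes if $Z=0$. Otherwise, for $a\ge2$ we have $\mu(H_a)\le\delta:=Ze^{-a}$, and $da=-d\delta/\delta$. Put $\delta_0=R^{-m-3}$ and split the levels into three ranges.

- For $\delta>\delta_0$, the integrand is at most $\Delta$. These levels contribute at most $\Delta\log_+(Z/\delta_0)$.

- For $p\delta_0\le\delta\le\delta_0$, equation (4) gives
$$\nu(H_a)\le\mathbb E\big[\min(\Pi,m)+(\Pi_U(\delta)-m)_+\,\big|\,\mathcal G\big].$$
This range of $a$ has length at most $\Lambda$. It contributes at most
$$\Lambda\,\mathbb E[\min(\Pi,m)\mid\mathcal G]+\int_0^{\delta_0}\mathbb E[(\Pi_U(\delta)-m)_+\mid\mathcal G]\,\frac{d\delta}\delta .$$
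By Lemma 2, the last term has mean at most $CR^m\delta_0\le C/R$.

- For $\delta<p\delta_0$, the Cauchy–Schwarz inequality gives $\nu(H_a)\le\big(\delta\int_U(r/f)^2d\mu\big)^{1/2}$. These levels contribute at most $2\big(p\delta_0\int_U(r/f)^2d\mu\big)^{1/2}$. By admissibility, this has mean at most $2\sqrt{2\delta_0\mu(U)}\le C/R$.

Let $\Theta_R\ge0$ be the sum of the two terms with mean at most $C/R$. It does not depend on $w\in B_R$.

*Step 4: summing over costs.* We have $\Delta\log_+Z-Z/4\le\Delta\log(1+4\Delta)$. Set
$$G_R=\Gamma+\Delta\big(6+\log(1/\delta_0)+\log(1+4\Delta)\big).$$
By (7), $\mathbb EG_R^4\le CR^{5/2}$. Combining (6), (8) and Step 3, for $w\in B_R$,
$$\Psi(\varphi,r)\le\Lambda\,\mathbb E[\min(\Pi,m)\mid\mathcal G]+\Theta_R+G_R-\rho(w)/4 .$$
For each $w$, use the smallest $R$ with $w\in B_R$, so that $\rho(w)\ge(R-1)/2$. This gives
$$F_\kappa(r)\le\Lambda\,\mathbb E[\min(\Pi,m)\mid\mathcal G]+\tfrac18+\sum_R\big[\Theta_R+(G_R-R/8)_+\big].$$
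Finally, $\mathbb E(G_R-R/8)_+\le(8/R)^3\,\mathbb EG_R^4\le CR^{-1/2}$. The series of expectations over dyadic $R$ converges. ∎

### 3.5 Reaching the bound

**Theorem 1.** *There is a constant $C_K$, depending only on $K$, with the following property. For a frozen pattern ($\varepsilon=0$) and all $f,T,L$ with $p\le1$,*
$$\Lambda\,\mathbb E\min(\Pi,\lfloor K/2\rfloor)-K-1\ \le\ \mathcal E_K\ \le\ \Lambda\,\mathbb E\min(\Pi,\lfloor K/2\rfloor)+C_K,$$
*while*
$$fL\Lambda\le\mathcal E_{\rm ideal}\le fL(\Lambda+2).$$
*The upper bound on $\mathcal E_K$ also holds for $0<\varepsilon<1$.*

*Proof.* The upper bound on $\mathcal E_K$ follows from Proposition 1, equation (3), Lemma 1(b) and Proposition 2.

*Lower bound.* We may assume $m\ge1$. We adapt the pairing of consecutive indices that describes the faces of cyclic polytopes [Gale, 1963]. Cut time into bins of length $2T$, and let $b(s)$ be the integer index of the bin containing $s$. For a large $\gamma$, take
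$$\kappa_k(s)=\gamma^{b(s)}\,b(s)^{k-1},\qquad k=1,\dots,2m.$$
The available functions are $\varphi=\gamma^bP(b)$, with $P$ any polynomial of degree less than $2m$.

Call a bin *occupied* if $r$ has positive integral over its part in $[0,L]$. Mark the last occupied unmarked bin, together with its predecessor. Repeat until $m$ pairs are marked or no occupied unmarked bin remains. If nothing is marked, take $\varphi=0$.

Otherwise, let $\mathcal M$ be the marked set, $b_*$ its minimum, and $\ell_c$ ($c\in\mathcal M$) its Lagrange basis polynomials. Take
$$\varphi(b)=\Lambda\sum_{c\in\mathcal M}\gamma^{b-c}\,\ell_c(b).$$
This equals $\Lambda$ on marked bins. As $\gamma\to\infty$, it tends to $0$ for $b<b_*$.

An unmarked bin $b>b_*$ is unoccupied, and $\ell_{b_*}(b)<0$ there. Indeed, the node $b_*+1$ contributes the factor $-(b-b_*-1)<0$, and each other pair of consecutive nodes contributes a positive factor. So $\varphi(b)\to-\infty$ on these bins.

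There are finitely many possible sets $\mathcal M$. Thus the weights are bounded for each $\gamma$, and the limits above are uniform. A marked bin costs at most $2Tfe^\Lambda=1$ in the second term of $\Psi$. Lemma 1(a) therefore gives
$$\mathcal E_K\ge\Lambda\,\mathbb E\int_{\rm marked}r-2m .$$

Each jitter window meets at most two adjacent bins. Hence each marking step finishes covering, within $[0,L]$, the window of at least one more template spike. If $n$ template spikes lie in $[-T,L+T]$, at least $\min(n,m)$ windows are covered. Each contributes $1$ to the integral, unless its spike lies outside $[T,L-T]$. The mean number of these edge spikes is at most $2p$. Since $n$ stochastically dominates $\Pi$ and $2p\Lambda<1$, the lower bound follows.

*Ideal observer.* The likelihood of $X_i$ under $P_1$ is a sum over injective assignments of its spikes to template spikes. Drop injectivity, and bound by $1$ the probability that the unassigned spikes leave $[0,L]$. This gives
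$$\log\frac{dP_1}{dP_0}\le NfL+S,\qquad S=\sum_i\sum_{s\in X_i}\log\frac{r_i(s)}f .$$
By Chebyshev's inequality and the law of large numbers, $S/N$ converges in $P_1$-probability to $I=\mathbb E\int r\log(r/f)$. This is $fL$ times the single-spike information of Brenner et al. [2000].

Restricting any acceptance event to $\{S\le NI+o(N)\}$ gives $\mathcal E_{\rm ideal}\le I+fL$. Since $E_0e^S=\exp\sum_i\int(r_i-f)=e^{o(N)}$, a threshold on $S$ achieves $I$. Finally, $I\ge fL\Lambda$ because $r/f\ge1/p$ wherever $r>0$, and $I\le fL\log(1+1/p)\le fL(\Lambda+1)$ by (5). ∎

The theorem has three immediate consequences for frozen patterns:

- One unit has an exponent bounded by an absolute constant, whatever the duration, the precision and the downstream processing. Its failure to profit from a long pattern is not due to the exponential leak or to binary weights.
- Two units have an unbounded exponent as $T\to0$. A third adds only a bounded amount, and a fourth is again useful.
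- As $T\to0$, the ratio $\mathcal E_K/\mathcal E_{\rm ideal}$ tends to $\mathbb E\min(\Pi,m)/(fL)$. For large $fL$, capturing a fraction $\alpha<1$ takes about $2\alpha fL$ units.

## 4 Coincidence detectors are far from optimal for precise patterns, but not for noisy ones

### 4.1 Set-up

The construction above uses elaborate filters and weights of very different sizes. We now turn to simpler circuits. In a *bank*, unit $k$ is read once, at its own time $t_k$. The decision depends on the $K$ values $V_k(t_k)$, each with independent Gaussian noise of standard deviation $\sigma\gg\max|w_{ik}|$. Proposition 1 applies with $\mathcal H=\mathbb R^K$.

A bank is *homogeneous* if all its units share one time constant. We call $\mathcal E_K^{\rm hom}$ the best exponent of such banks. They model the proposal of Masquelier [2016] to combine subpattern detectors through delay lines. We allow them signed weights and any decision rule.

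Our constructions need only thresholds. Suppose that
$$\varphi(s)=\sum_kc_k\,w_k(\xi)\,e^{-(t_k-s)/\tau_k}\mathbf 1_{s\le t_k},$$
with bounded weights $w_k(\xi)$ and constants $c_k\ne0$. Give unit $k$ the threshold $E_1V_k(t_k)-\mathrm{sign}(c_k)N^{2/3}$. Accept when all units with $c_k>0$ exceed their thresholds and no unit with $c_k<0$ does. We call this the *threshold rule*.

Its hit probability tends to $1$ by Chebyshev's inequality. Acceptance implies the event in (2) with $t=O(N^{2/3})$. So the rule achieves $\mathbb E\Psi(\varphi,r)$. As in Lemma 1(a), this holds both without reading noise and with noise of variance $o(N)$.

### 4.2 Results: precise patterns call for graded time constants

**Theorem 2.** *For $p\le1$, $0\le\varepsilon<1$ and all $K$ and $L$,*
$$\mathcal E_K^{\rm hom}\le\min\Big\{C_1K,\ \ fL\Big(2+\log\Big(1+\frac K{fL}\Big)\Big)\Big\},$$
*where $C_1$ is an absolute constant.*

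*Proof.* The reading times delimit at most $K$ intervals $I_k\subset[0,L]$. On each of them, $\langle h,a_i\rangle$ is a multiple of $e^{s/\tau}$, and it vanishes elsewhere. By Proposition 1 and Lemma 1(b), it is enough to bound $\mathbb EF_\kappa(r)$ for $\kappa_k=e^{s/\tau}\mathbf 1_{I_k}$. This splits into $K$ one-dimensional terms, each at most $C_1$ by Proposition 2.

For the second bound, consider one interval, with right end $b$ and mass $\lambda=f|I_k|$. By Jensen's inequality, replace $r$ by $X$, which has $n$ points there. If $\varphi\le0$, the objective is at most $\lambda$. If $\varphi\ge0$, then $\varphi$ is nondecreasing, so
$$Z=f\int_{I_k}e^\varphi\ge f(b-s)e^{\varphi(s)} .$$
Since $n\log Z-Z\le n\log n-n$, the objective is then at most
$$n\log n-n+\lambda+\sum_{s\in X\cap I_k}\log\frac1{f(b-s)} .$$
This expression is nonnegative, as it also bounds the case $\varphi=0$. Since $\mathbb E\,n\log n\le\lambda\log(1+\lambda)$, its mean is at most $\lambda(1+\log(1+1/\lambda))$.

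The interval thus contributes at most $\lambda(2+\log(1+1/\lambda))$. This function is concave and increasing, and the masses sum to at most $fL$. ∎

Graded time constants behave very differently.

**Theorem 3.** *Fix $m\ge1$ and $fL$, and let $\omega=p+\sqrt\varepsilon$ be small enough. Take $K=2m+1$ units with $\tau_k=L/k$, all read at time $L$. There are weights in $[0,1]$ for which the threshold rule achieves at least*
$$fL\ \mathbb P(\Pi<m)\,\log(1/\omega)-C .$$
*The rule accepts when all even-numbered units exceed threshold and no odd-numbered unit does. Nonzero weights are at least $1/C$. Here $C$ depends only on $m$ and $fL$.*

*Proof.* Rescale time so that $L=1$, and put $u=e^{s-1}\in[1/e,1]$. Unit $k$ has kernel $u^k$.

Call an afferent *good* if its template has between $1$ and $m$ spikes in $[-T,1+T]$, all lying in $[T,1-T]$. Let $u_1,\dots,u_n$ be their positions in the variable $u$, and $d$ their smallest gap ($d=1$ if $n=1$). Put $c=\log(d^{m-1}/\omega)$.

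If the afferent is not good, or if $c\le0$, give it zero weights. Otherwise set
$$Q(u)=\prod_{j=1}^n(u-u_j),\qquad\varphi=c-\Big(\frac u{\omega^2}+\frac c{Q(0)^2}\Big)Q(u)^2 .$$
This is a polynomial in $u$ of degree $2n+1\le K$, with no constant term.

The coefficients of $Q^2$ alternate in sign, and their moduli lie in $[e^{-2m},4^m]$. Also $c\le\log(1/\omega)$. Hence, for small $\omega$ and $1\le k\le2n+1$, the coefficient of $u^k$ in $\varphi$ has sign $(-1)^k$ and modulus comparable to $\omega^{-2}$. Dividing these moduli by a common multiple of $\omega^{-2}$ gives weights of the stated form.

On each jitter window $|Q|\le T\le C\omega$, so $\varphi\ge c-C$ there. Everywhere $\varphi\ge-C\omega^{-2}$, so the fresh spikes contribute $\varepsilon f\int\varphi\ge-C$. Thus $\int\varphi r\ge nc-C$.

Next, $|Q(u)|\ge(d/2)^{m-1}\min_j|u-u_j|$. Comparison with Gaussian integrals gives
$$\int e^\varphi\le Ce^c\,\omega\,d^{-(m-1)}=C.$$
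For every good afferent, including those with $c\le0$, it follows that
$$\Psi(\varphi,r)\ge n\log(1/\omega)-m^2\log(1/d)-C .$$
The mean of $\mathbf 1_{\rm good}\log(1/d)$ is bounded, because $\log|u-u'|$ is integrable. Finally,
$$\mathbb E[n\mathbf 1_{\rm good}]=\mathbb E[\Pi\mathbf 1_{\Pi\le m}]+O(\omega)=fL\,\mathbb P(\Pi<m)+O(\omega).\qquad∎$$

Let us compare the two banks for a frozen pattern, as $T\to0$. The graded bank captures at least the fraction $\mathbb P(\Pi<m)$ of $\mathcal E_{\rm ideal}$. This is close to $1$ once $m$ exceeds $fL$ by a large multiple of $\sqrt{fL}$. By Theorem 2, a homogeneous bank that captures a fraction $\alpha$ needs
$$K\ge fL\,(e^{-2}p^{-\alpha}-1).$$
The graded bank therefore needs a number of units independent of the precision, while the homogeneous bank needs a power of it.

### 4.3 Results: fresh spikes restore coincidence detection

The graded bank heavily penalizes spikes that arrive at unexpected times. This is only possible when the pattern itself contains few of them. No circuit escapes this limitation.

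**Theorem 4.** *Let $p\le1$ and $0<\varepsilon<1$. For all $K$ and $L$,*
$$\mathcal E_K\le2K\log(2/\varepsilon).$$
*If $\varepsilon\le1/2$ and $L\ge2K/f$, a homogeneous bank with weights in $\{0,1\}$ achieves $c_0K$, for an absolute constant $c_0>0$. Each of its units is connected to the afferents with at least one template spike in a given window, and the bank accepts when all units exceed threshold.*

This wiring is Strategy #1 of Masquelier [2016].

*Proof.* *Upper bound.* As before, it is enough to bound $\mathbb EF_\kappa(r)$ for admissible $r$. Decreasing $K$ if needed, assume that the coordinates of $\kappa$ are linearly independent in $L^1$. Then
$$\Phi(w)=f\int(e^{w\cdot\kappa}-1-w\cdot\kappa)$$
is convex, nonnegative, zero at $0$, and grows at least linearly.

Let $X^\circ$ be Poisson with rate $(1-\varepsilon)f$, and put $\zeta=\sum_{s\in X^\circ}\kappa(s)-(1-\varepsilon)f\int\kappa$. Admissibility and Jensen's inequality give
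$$\mathbb EF_\kappa(r)\le\mathbb E\Phi^*(\zeta),\qquad\Phi^*(\zeta)=\sup_w\,[w\cdot\zeta-\Phi(w)].$$

We use the method of mixtures [Robbins, 1970]. Let $\mathcal I(\zeta)=\int_{\mathbb R^K}e^{w\cdot\zeta-\Phi(w)}dw$. Since $\mathbb Ee^{w\cdot\zeta}=e^{(1-\varepsilon)\Phi(w)}$ and $\varepsilon\Phi(w)\ge\Phi(\varepsilon w)$,
$$\mathbb E\,\mathcal I(\zeta)=\int_{\mathbb R^K}e^{-\varepsilon\Phi}\le\varepsilon^{-K}\mathcal I(0).$$

For any $w_0$, substitute $w=(w_0+v)/2$ in $\mathcal I(\zeta)$, and use $\Phi(w)\le\Phi(w_0)/2+\Phi(v)$. Let $\bar v$ be the mean of the probability density $e^{-\Phi}/\mathcal I(0)$. Jensen's inequality gives
$$\mathcal I(\zeta)\ge2^{-K}\,e^{(w_0\cdot\zeta-\Phi(w_0))/2}\,e^{\bar v\cdot\zeta/2}\,\mathcal I(0).$$
Take the supremum over $w_0$, then logarithms and expectations. Since $\mathbb E\zeta=0$, we get $\frac12\mathbb E\Phi^*(\zeta)\le K\log(2/\varepsilon)$.

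*Lower bound.* Take $\tau=1/f$ and $t_k=2k/f$, so that $\kappa_k(s)=e^{-f(t_k-s)}\mathbf 1_{s\le t_k}$. Let $w_k=1$ if the template meets $[t_k-T-1/f,\ t_k-T]$, and $w_k=0$ otherwise.

Since $2T\le1/f$, every template spike in this window lands at a time in $[0,L]$ where $\kappa_k\ge e^{-2}$. The window holds $1-\varepsilon$ template spikes on average, and is empty with probability $e^{-(1-\varepsilon)}$. Spikes outside it are independent of $w_k$. Therefore
$$\mathbb E\Big[w_k\int\kappa_k(r-f)\Big]\ge(1-\varepsilon)\,e^{-(1-\varepsilon)}\,e^{-2}\ge e^{-3}/2 .$$

Let $\varphi=\theta\sum_kw_k\kappa_k$, with $0<\theta\le1/2$. Then $0\le\varphi\le2\theta$ and $f\int\varphi\le\theta K$. Hence
$$f\int(e^\varphi-1-\varphi)\le f\int\varphi^2\le2\theta^2K .$$
So $\mathbb E\Psi(\varphi,r)\ge K(\theta e^{-3}/2-2\theta^2)$. Take $\theta=e^{-3}/8$ and apply the threshold rule. ∎

## 5 Discussion

Within this model, the two questions of the introduction now have answers. Once the afferents have been summed by $K$ noisy units, one linear filter and a threshold give the best possible exponent. Whether coincidences suffice depends on the pattern. If a fixed fraction of the spikes is unreliable, and the pattern is long enough, the original coincidence detectors are optimal up to a factor independent of $K$, $L$ and $T$. If the pattern is frozen and precise, slow integrators with graded time constants, about half of which veto the response, outperform them by an unbounded factor.

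The SNR cannot reveal this difference. Take $K$ fixed kernels, orthonormal for $f\,ds$. By the Cauchy–Schwarz inequality, any linear readout built on them satisfies
$$\mathrm{SNR}^2\le\sum_{i,k}\Big(\int\kappa_k(r_i-f)\Big)^2 .$$
By (4), the right side has mean at most $NK$, however small the jitter. For $K=1$ and $N=10^4$ this corresponds to an SNR of $100$, and Masquelier [2016] already obtains about $80$. The advantage of the graded bank lies in the upper tail of a strongly skewed noise distribution, which the variance does not describe.

These results have limits. They are asymptotic in $N$, and the required $N$ may be large when $p$ is small. The constants have not been optimized. For $f=3.2$ Hz and $T=3.2$ ms, $\Lambda$ is only about $3.9$, so our bounds do not settle which bank is better at those values. The units start from rest at a known onset. They also sum their inputs linearly, which excludes separate delays or short-term plasticity at each afferent synapse. Theorem 2 needs each unit to be read once, since by Lemma 1(a) a downstream filter can supply the missing timescales.

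Finally, we have not addressed learning. In Theorem 3, the weights of an afferent depend only on its own template, so the information needed to set them is local. It remains open whether STDP, with a different window for each unit, can find them.
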